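\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\journal{ }

\begin{document}
\begin{frontmatter}
\title{The limits of a simply supported plate with holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the closure of the solution operators of the simply supported plate $\Delta\Delta y=f$, $y=\Delta y=0$, when its shape runs over all the open subsets of a bounded planar domain. It is the closure of the operators $((-\Delta+a)^2+b)^{-1}$ with $a,b\ge0$. The coefficient $a$ is the usual capacitary term. The elastic foundation $b$ cannot be produced by boundaries of class $\mathcal C^{1,\alpha}$ with $\alpha>1/2$, while boundaries of class $\mathcal C^{1,1/2}$ produce every limit. Consequently, the fixed domain method of Tiba and Murea approximates the optimal value over smooth shapes, which may exceed the optimal value over shapes of class $\mathcal C$. With $b$ as a second control, it approximates the latter. The main tool is a domination principle for $H^2$ regularity, valid in every bounded planar open set.
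\end{abstract}
\end{frontmatter}

\section{Introduction}

Minimizing sequences in optimal design tend to develop many small holes, and one has to know which equations they produce in the limit. For the Dirichlet Laplacian the answer is classical: the limits are the operators $-\Delta+\mu$, with $\mu$ a capacitary measure. See Cioranescu, Murat \cite{CM}, Dal Maso, Mosco \cite{DM}, Buttazzo, Dal Maso \cite{BD}. This is why a penalization by a nonnegative potential can replace the unknown domain.

Tiba, Murea \cite{TM} apply such a penalization to the plate model
\begin{equation}\label{plate}
\Delta\Delta y=f\ \hbox{ in }\Omega,\qquad y=\Delta y=0\ \hbox{ on }\partial\Omega,
\end{equation}
with weak solutions in $H^2(\Omega)\cap H^1_0(\Omega)$. They optimize over the open sets $\Omega\subset D$ of class $\mathcal C$, after splitting (\ref{plate}) into two Poisson problems and penalizing both.

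On a given domain, the splitting is known to fail at reentrant corners. This is the Sapondzhyan paradox, studied by Maz'ya, Nazarov \cite{MN} and Nazarov, Sweers \cite{NS}. For a given polygon it is repaired with one singular function per corner, as in Li, Yin, Zhang \cite{LYZ}. Filonov \cite{F} found a $\mathcal C^{1,1/2}$ domain with $H^2\cap H^1_0=H^2_0$; see also Costabel \cite{C}. Limits of plates have been computed for particular perturbations: polygonal approximations in \cite{MN}, oscillating boundaries in Arrieta, Lamberti \cite{AL}, small supports in Buttazzo, Cardone, Nazarov \cite{BCN}. These results concern a prescribed geometry. They do not decide whether the method of \cite{TM} finds the right optimal value, since the effect of a corner might be imitated by quite different smooth shapes.

We ask which responses can be obtained from (\ref{plate}) when the shape is completely free. We have not found this question in the literature. The answer (Theorem \ref{closure}) is that they are exactly the limits of the responses of
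$$
(-\Delta+a)^2y+by=f\ \hbox{ in }D,\qquad a,b\ge0 .
$$
Smooth shapes give only $b=0$, and the threshold between the two situations is $\mathcal C^{1,1/2}$. No further term is needed, however irregular the shapes are. Two facts lead to this result. A small, nearly round hole with two slight corners acts as a spring of any prescribed stiffness. Conversely, on any open set, the requirement $y\in H^2$ can be enforced by springs, because it is inherited under pointwise domination.

The domination principle is proved in Section 2, and the closure is determined in Section 3. In Section 4 we identify the limit of the optimal values in the method of \cite{TM}, and we show that one more control gives the optimal value over all shapes. Section 5 contains an explicit example in which the two values differ. We work throughout with the model (\ref{plate}), whose boundary condition has no curvature term. As in \cite{TM}, shapes need not be connected.

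\section{The model and its regularity}

Let $D\subset\mathbb R^2$ be a bounded domain and $\Omega\subset D$ an open set. Functions on $\Omega$, and their derivatives taken in $\Omega$, are extended by zero. We write $\|\cdot\|$ for the $L^2$ norm and for the operator norm on $L^2(D)$. Convergence of operators means norm convergence.

For $0\le a\in L^\infty(D)$, let $R_{\Omega,a}f\in H^1_0(\Omega)$ solve $-\Delta u+au=f$ in $\Omega$, and put $R_\Omega=R_{\Omega,0}$, $R_a=R_{D,a}$. These operators are self-adjoint, preserve positivity, and are uniformly bounded from $L^2(D)$ to $H^1_0(D)\cap L^\infty(D)$. By compactness, strong convergence and norm convergence are equivalent for them. We set
$$
X(\Omega)=\{v\in H^1_0(\Omega);\ \Delta v\in L^2(\Omega)\},\qquad V(\Omega)=H^2(\Omega)\cap H^1_0(\Omega).
$$
The space $X(\Omega)$ has the Hilbert norm $\|\Delta v\|$, and $\overline V(\Omega)$ is the closure of $V(\Omega)$ in it. The deflection $y=S_\Omega f$ is defined by
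\begin{equation}\label{weak}
y\in\overline V(\Omega),\qquad \int_\Omega\Delta y\,\Delta v\,dx=\int_\Omega fv\,dx\quad\forall v\in V(\Omega).
\end{equation}
Whenever (\ref{plate}) has a weak solution in $V(\Omega)$, it is $S_\Omega f$. If $P_\Omega$ is the orthogonal projection of $L^2(D)$ onto the closure of $\Delta V(\Omega)$, then (\ref{weak}) means $-\Delta y=P_\Omega R_\Omega f$, that is,
\begin{equation}\label{RPR}
S_\Omega=R_\Omega P_\Omega R_\Omega .
\end{equation}

\begin{remark}\label{smooth}
If $\Omega$ is of class $\mathcal C^{1,\alpha}$ with $1/2<\alpha<1$, then $S_\Omega=R_\Omega^2$. Indeed, for $f\in\mathcal C_0^\infty(\Omega)$ the function $v=R_\Omega f$ is in $\mathcal C^{1,\alpha}(\overline\Omega)$, by \cite[Theorem 8.34]{GT}, and it is harmonic near $\partial\Omega$. Hence $|D^2v|\le C\,{\rm dist}(\cdot,\partial\Omega)^{\alpha-1}\in L^2(\Omega)$, and $\overline V(\Omega)=X(\Omega)$.
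\end{remark}

The next result requires nothing of the boundary. Its last step uses the divergence structure of the Hessian determinant, as in the classical $H^2$ estimate for convex domains, Grisvard \cite{G}.

\begin{proposition}\label{dom}
Let $\Omega\subset\mathbb R^2$ be bounded and open, $u=(u_1,\dots,u_m)\in V(\Omega)^m$ and $v\in X(\Omega)$. If $|v|\le|u|$ in $\Omega$, then $v\in H^2(\Omega)$ and, with an absolute constant $C$,
$$
\|D^2v\|\le C\left(\|\Delta v\|+\|D^2u\|\right).
$$
\end{proposition}

\textbf{Proof.} \emph{Step 1. We may assume that $u$ is continuous in $\mathbb R^2$ and vanishes outside $\Omega$.} Each $u_i$ is bounded. The field $\min(|\nabla u_i|^2,k)\nabla u_i$ is in $H^1(\Omega)$, so an integration by parts gives
$$
I_k:=\int_\Omega\min(|\nabla u_i|^2,k)|\nabla u_i|^2\le C\|u_i\|_\infty\int_\Omega\min(|\nabla u_i|^2,k)|D^2u_i|\le C\|u_i\|_\infty\|D^2u_i\|I_k^{1/2}.
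$$
Thus $u\in W^{1,4}(\mathbb R^2)$ is continuous. It vanishes quasi-everywhere outside $\Omega$, so the open set $\Omega\cup\{u\ne0\}$ differs from $\Omega$ by a relatively closed set of zero capacity. Such a set changes neither $H^1$ nor $H^1_0$, see \cite[Chapter 2]{HKM}, and hence neither $V$ nor $X$. We replace $\Omega$ by this larger set.

\medskip
\emph{Step 2. For every unit vector $\tau$,}
\begin{equation}\label{dir}
(|\partial_\tau v|-|\partial_\tau u|)^+\in H^1_0(\Omega).
\end{equation}
The open sets $\Omega_t=\{x;\ [x,x+t\tau]\subset\Omega\}$ increase to $\Omega$ as $t\downarrow0$. In $\Omega_t$ put
$$
v_t=\frac{v(\cdot+t\tau)-v}{t},\qquad m_t=\frac1t\int_0^t|\partial_\tau u|(\cdot+s\tau)\,ds,\qquad F_t=\frac1t\int_0^t\Delta v(\cdot+s\tau)\,ds .
$$
Then $v_t,m_t\in H^1(\Omega_t)$, $\Delta v_t=\partial_\tau F_t$, $\|F_t\|\le\|\Delta v\|$ and $\|\nabla m_t\|\le\|D^2u\|$. For a.e. $x\in\Omega_t$,
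$$
t|v_t(x)|\le|u(x)|+|u(x+t\tau)|\le t\,m_t(x)+2\min_{0\le s\le t}|u(x+s\tau)| .
$$
The last term is continuous and vanishes on $\partial\Omega_t$. Therefore $\psi_t=(\pm v_t-m_t)^+\in H^1_0(\Omega_t)$, for either sign. Testing the equation of $v_t$ by $\psi_t$, we get
$$
\|\nabla\psi_t\|^2=\int_{\Omega_t}(\pm F_t\tau-\nabla m_t)\cdot\nabla\psi_t\le(\|\Delta v\|+\|D^2u\|)\|\nabla\psi_t\| .
$$
So $\psi_t$ is bounded in $H^1_0(\Omega)$. It converges in $L^2_{loc}(\Omega)$ to $(\pm\partial_\tau v-|\partial_\tau u|)^+$, and (\ref{dir}) follows.

\medskip
\emph{Step 3. The function $\sigma=\min_{|\tau|=1}|\partial_\tau u|\in H^1(\Omega)$ belongs to $H^1_0(\Omega)$.} Fix $\lambda>0$, and let $\gamma>0$ be small in terms of $\lambda$. The Riesz potentials
$$
\phi_k(x)=\frac2{\gamma^2}\int_\Omega\frac{(|D^2u(\xi)|-k)^+}{|x-\xi|}\,d\xi
$$
tend to zero in $H^1(\Omega)$ as $k\to\infty$, by Young's inequality and Plancherel's theorem. Let $r_0=\gamma^2/(4\pi k)$, and let $\Gamma$ be the set $\{x\in\Omega;\ \sigma>\lambda,\ \phi_k<1\}$, less a suitable null set. For $x\in\Gamma$,
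$$
\int_{|\tau|=1}\int_0^{r_0}|D^2u|(x+s\tau)\,ds\,d\tau\le2\pi kr_0+\gamma^2/2=\gamma^2 .
$$
The inner integral is thus at most $\gamma$, except for a set of directions of measure at most $\gamma$. Along the other rays, up to distance $r_0$ and as long as they stay in $\Omega$,
\begin{equation}\label{taylor}
|\nabla u(\xi)-\nabla u(x)|\le\gamma,\qquad|u(\xi)-u(x)-\nabla u(x)(\xi-x)|\le\gamma|\xi-x| .
\end{equation}
Suppose that two of these rays first meet $\partial\Omega$ at $x+s\tau$ and $x+s'\tau'$, with $s,s'\le r_0$. Since $u$ vanishes at both points,
$$
\tfrac\lambda2(s+s')|\tau-\tau'|\le\lambda|s\tau-s'\tau'|\le\gamma(s+s').
$$
Hence (\ref{taylor}) holds for a.e. $\xi\in B(x,r_0)$, except in a set of directions of measure at most $C\gamma(1+1/\lambda)$.

Let $x,x'\in\Gamma$ with $r=|x-x'|<r_0/2$. As $\gamma$ is small, some $\xi\in B(x,r)$ satisfies (\ref{taylor}) with respect to both $x$ and $x'$. Then $|\nabla u(x)-\nabla u(x')|\le2\gamma$, and by subtraction
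$$
|u(x)-u(x')|\ge|\nabla u(x)(x-x')|-7\gamma r\ge\tfrac\lambda2|x-x'| .
$$
This lower bound extends to $\overline\Gamma$ by continuity. Since $u=0$ on $\partial\Omega$, the set $\overline\Gamma\cap\partial\Omega$ is finite. The bounded function $\min\{(\sigma-\lambda)^+,\lambda^{-1}(1-\phi_k)^+\}\in H^1(\Omega)$ vanishes a.e. outside $\Gamma$. Points have zero capacity, so it belongs to $H^1_0(\Omega)$. We conclude by taking weak limits as $k\to\infty$ and then as $\lambda\to0$.

\medskip
\emph{Step 4. The estimate.} Identify $\mathbb R^2$ with $\mathbb C$ and put $W=\nabla v\in H^1_{loc}(\Omega)$, $U_i=\nabla u_i$ and
$$
Q=\frac{U_1^2+\dots+U_m^2}{|U|}\qquad(Q=0\hbox{ where }U=0).
$$
This is a Lipschitz function of $U$, and $|DQ|\le3|D^2u|$. Where $Q\neq0$, let $\nu$ be either unit vector with $\nu^2=-Q/|Q|$. From $2|\partial_\tau u|^2=|U|^2+|U|\,{\rm Re}(Q\bar\tau^2)$ we get $|\partial_\nu u|=\sigma$ and $|U|\le|Q|+2\sigma$.

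Fix $0<\delta<1$ and a finite $\delta/3$-net $T$ of the unit circle. By Steps 2 and 3,
$$
\psi=R_\Omega1+\sigma+\sum_{\tau\in T}(|\partial_\tau v|-|\partial_\tau u|)^+\in H^1_0(\Omega),
$$
and $\psi$ has a positive lower bound on each compact subset of $\Omega$. For every unit vector $\tau$ we have $|W\cdot\tau|\le|\partial_\tau u|+\psi+\frac\delta3(|W|+|U|)$. The choices $\tau=W/|W|$ and $\tau=\nu$ give
\begin{equation}\label{near}
|W|\le2|Q|+6\psi,\qquad|W\cdot\nu|\le\delta|Q|+5\psi .
\end{equation}

Project $W$ onto the disc $\{|\xi|\le2|Q|\}$, then project the result onto the strip $\{|\xi\cdot\nu|\le\delta|Q|\}$, and call the outcome $Z$. Where $Q=0$, put $Z=0$. Since $|d\nu|\le|dQ|/(2|Q|)$, the map $(W,Q)\mapsto Z$ is Lipschitz with an absolute constant. Together with (\ref{near}), this gives
$$
|DZ|\le C(|DW|+|DQ|),\qquad|W-Z|\le11\psi .
$$
On $A_\delta=\{Z\ne W\}$, either $|Z|=2|Q|$ or $|Z\cdot\nu|=\delta|Q|$. Each relation can be differentiated a.e. on the set where it holds and $Q\ne0$. It shows that the component of $DZ$ along one unit vector, $Z/|Z|$ or $\nu$, is bounded by $C|DQ|$. Also $DZ=0$ a.e. on $\{Q=0\}$. Therefore
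\begin{equation}\label{det}
|\det DZ|\le C(|DW|+|DQ|)|DQ|\quad\hbox{a.e. in }A_\delta .
\end{equation}

Take $\psi_k\in\mathcal C^\infty_0(\Omega)$ converging to $\psi$ in $H^1$ and a.e., and put $\eta_k=\min(1,\psi_k^+/\psi)$. Then $\eta_k\in H^1(\Omega)$ has compact support, $\eta_k\to1$ a.e., and
$$
\|\psi\nabla\eta_k\|\le\|\nabla\psi_k-\eta_k\nabla\psi\|\to0 .
$$
With $Y=W-Z$ we have $\det DW-\det DZ=\nabla Y_1\wedge\nabla W_2+\nabla Z_1\wedge\nabla Y_2$, and this vanishes a.e. outside $A_\delta$. The function $\eta_k^2Y$ is in $H^1$ and has compact support, so we may integrate by parts:
$$
\Big|\int_{A_\delta}\eta_k^2(\det DW-\det DZ)\Big|\le C\int_{A_\delta}\eta_k\psi|\nabla\eta_k|\,(|DW|+|DQ|).
$$
We combine this with (\ref{det}), the identity $|DW|^2=(\Delta v)^2-2\det DW$ and Young's inequality:
$$
\int_{A_\delta}\eta_k^2|DW|^2\le C\left(\|\Delta v\|^2+\|DQ\|^2+\|\psi\nabla\eta_k\|^2\right).
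$$
Let $k\to\infty$ and then $\delta\downarrow0$. The sets $A_\delta$ increase, and we obtain the required bound on their union. Outside it, either $W=0$, or $Q\neq0$, $|W|\le2|Q|$ and $W\cdot\nu=0$. Differentiating as before, we find there $|\det DW|\le C|DW||DQ|$, so that $|DW|\le C(|\Delta v|+|DQ|)$ a.e.\quad$\Box$

\medskip
The proof of \cite[Proposition 2.1]{TM} identifies the limit of the penalized states with $R_\Omega^2f$. By (\ref{RPR}), this is the deflection of the plate if it belongs to $H^2(\Omega)$, which may fail in class $\mathcal C$. Since $|R_\Omega^2f|\le\|f\|_\infty R_\Omega^21$, one load is enough to test it.

\begin{corollary}
For any open $\Omega\subset D$, one has $R_\Omega^2f\in H^2(\Omega)$ for all bounded $f$ if and only if this holds for $f=1$.
\end{corollary}

\section{Elastic foundations and their approximation}

For $R=R_{\Omega,a}$ and $0\le b\in L^\infty(D)$, put
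$$
\Sigma(R,b)=R(I+RbR)^{-1}R,\qquad S_{a,b}=\Sigma(R_a,b).
$$
Thus $y=S_{a,b}f$ is given by the system
\begin{equation}\label{system}
-\Delta y+ay=z,\qquad-\Delta z+az+by=f,\qquad y,z\in H^1_0(D).
\end{equation}
Since $\|(I+RbR)^{-1}\|\le1$, the resolvent identity yields
\begin{equation}\label{lip}
\|\Sigma(R,b)-\Sigma(R',b)\|\le C(D)(1+\|b\|_\infty)\|R-R'\| .
\end{equation}
We recall three facts about second order problems.

\smallskip
(A) If $\Omega_n\subset\Omega$, $N$ is a finite set, and each compact subset of $\Omega\setminus N$ lies in $\Omega_n$ for large $n$, then $R_{\Omega_n}\to R_\Omega$. This follows from the density of $\mathcal C_0^\infty(\Omega\setminus N)$ in $H^1_0(\Omega)$.

\smallskip
(B) (Dal Maso, Mosco \cite{DM}; see also \cite{BD}.) Let $O\subset D$ be open. The closure of $\{R_\omega;\ \omega\subset O\hbox{ open}\}$ consists of the solution operators $R_\mu$ of $-\Delta u+\mu u=f$, posed variationally in $H^1_0(O)\cap L^2_\mu$. Here $\mu$ is any nonnegative Borel measure, possibly infinite, that vanishes on sets of zero capacity. By (A), smooth sets $\omega\Subset O$ suffice.

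\smallskip
(C) As in \cite{TM}, let $H^\epsilon(r)=1-\frac12e^{-r/\epsilon}$ for $r\ge0$ and $H^\epsilon(r)=\frac12e^{r/\epsilon}$ for $r<0$. Let $\omega\Subset D$ be smooth and let $g$ be the signed distance to $\partial\omega$, positive in $\omega$ (take $g=-1$ if $\omega=\emptyset$). Then $R_{a_\epsilon}\to R_\omega$ for $a_\epsilon=\frac1\epsilon(1-H^\epsilon(g))$. Indeed, $a_\epsilon\ge1/(2\epsilon)$ outside $\omega$ and $a_\epsilon\to0$ locally uniformly in $\omega$.

\smallskip
We first show that a foundation can imitate any boundary.

\begin{proposition}\label{springs}
For every open $\Omega\subset D$ there are continuous functions $b_n\ge0$, with compact support in $\Omega$, such that $\Sigma(R_\Omega,b_n)\to S_\Omega$.
\end{proposition}

\textbf{Proof.} Write $X=X(\Omega)$, $V=V(\Omega)$. Let $(u_i)\subset V$ be dense in $\overline V$, and let $(\ell_i)\subset X^*$ be a sequence whose common kernel is $\overline V$. Fix $n$, put $u=(u_1,\dots,u_n)$, and regard
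$$
K=\Big\{k\in\mathcal C^\infty_0(\Omega);\ \int_\Omega|k||u|\le n^{-2}\Big\}
$$
as a convex symmetric subset of $X^*$. Each $\ell_i$ lies in its closure. Otherwise, the Hahn--Banach theorem gives $v\in X$ with $\ell_i(v)>c:=\sup_K\int kv\ge0$. The finiteness of $c$ implies $|v|\le cn^2|u|$. Then $v\in V$ by Proposition \ref{dom}, so $\ell_i(v)=0$, a contradiction.

Choose $k_i\in K$ with $\|\ell_i-k_i\|_{X^*}\le1/n$ for $i\le n$. Put $\kappa=\sum_{i\le n}|k_i|$, take $s>0$ with $s\int\kappa\le1/n$, and define $b_n=\kappa/(|u|+s)$. For $i\le n$ and $v\in X$, we have
\begin{equation}\label{bn}
\int_\Omega b_nu_i^2\le\frac1n,\qquad|\ell_i(v)|\le\frac1n\|\Delta v\|+\Big(\frac2n\int_\Omega b_nv^2\Big)^{1/2},
\end{equation}
the second bound by the Cauchy--Schwarz inequality.

Let $f_n\to f$ weakly in $L^2(D)$. The functions $y_n=\Sigma(R_\Omega,b_n)f_n\in X$ satisfy
$$
\int_\Omega(\Delta y_n\Delta v+b_ny_nv)=\int_\Omega f_nv\quad\forall v\in X,
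$$
so $\|\Delta y_n\|^2+\int b_ny_n^2$ is bounded. By (\ref{bn}), any weak limit $y$ in $X$ has $\ell_i(y)=0$ for all $i$, and $\int b_ny_nu_i\to0$. Hence $y$ solves (\ref{weak}), and $y_n\to S_\Omega f$ strongly in $L^2(D)$. Since $S_\Omega$ is compact and $(f_n)$ was any weakly convergent sequence, the operators converge in norm.\quad$\Box$

\medskip
We turn to the opposite approximation. For $0<\theta<1$, let $\Lambda_\theta$ be the intersection of two equal closed discs, with vertices $\pm(1+\theta)$ and angle $(1-\theta)\pi$ at each vertex. This lens tends to the unit disc as $\theta\to0$. We call \emph{lens domain} a smooth open subset of $D$ from whose interior finitely many disjoint scaled translates of such lenses have been removed. For a lens domain $\Omega$, let $V_0(\Omega)$ consist of the elements of $V(\Omega)$ that vanish near the vertices.

\begin{proposition}\label{lens}
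Let $\omega\subset D$ be smooth, $x_1,\dots,x_N\in\omega$ distinct, $G_j$ the Green function of $-\Delta$ in $\omega$ with pole $x_j$, and $\beta_j>0$. Put
$$
\theta_j=\frac{\beta_j}{8\pi}(\rho\log\rho)^2,\qquad\Omega_\rho=\omega\setminus\bigcup_{j=1}^N(x_j+\rho\Lambda_{\theta_j}).
$$
Then, as $\rho\to0$,
$$
S_{\Omega_\rho}\to R_\omega\Big(I+\sum_j\beta_j\,G_j\otimes G_j\Big)^{-1}R_\omega .
$$
Moreover, for every lens domain $\Omega$, the space $V_0(\Omega)$ is dense in $\overline V(\Omega)$.
\end{proposition}

The limit is the plate with energy $\int_\omega(\Delta y)^2+\sum\beta_jy(x_j)^2$. Round holes of the same size have no effect in the limit, by (A) and Remark \ref{smooth}.

\medskip
\textbf{Proof.} The K\'arm\'an--Trefftz map
$$
F_\theta(w)=(1+\theta)\frac{1+s^{1+\theta}}{1-s^{1+\theta}},\qquad s=\frac{w-1}{w+1},
$$
is odd and sends $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Lambda_\theta$. For ${\rm Re}\,w\ge0$ we have $|s|\le1$, ${\rm Re}\,s\ge0$, and
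$$
\frac{1-s^{1+\theta}}{(1+\theta)(1-s)}=\int_0^1(s+t(1-s))^\theta dt\to1
$$
uniformly as $\theta\to0$. Hence, uniformly for such $w$,
\begin{equation}\label{KT}
|F_\theta(w)|=(1+o(1))|w|,\qquad|F_\theta'(w)|=(1+o(1))|s|^\theta .
\end{equation}

Let $L=|\log\rho|$ and $w_j(x)=F_{\theta_j}^{-1}((x-x_j)/\rho)$. We index the vertices by $k=(j,\pm)$ and define
$$
p_k={\rm Re}\frac{w_j\pm1}{w_j\mp1}=1\pm{\rm Re}\frac2{w_j\mp1},\qquad\zeta_k=\frac L{2\pi}(p_k-1)+h_k .
$$
Here $h_k$ is the bounded harmonic function in $\Omega_\rho$ equal to $L/2\pi$ on the boundary of the $j$-th hole, and to $-\frac L{2\pi}(p_k-1)=O(\rho L)$ on the rest of the boundary. Thus $\zeta_k$ is harmonic and vanishes on $\partial\Omega_\rho$, except at the vertex $k$.

We claim that, in $L^2(\Omega_\rho)$,
\begin{equation}\label{orth}
(\Delta V_0)^\perp=(\Delta V)^\perp={\rm span}\{\zeta_k\}.
\end{equation}
This is the classical description by dual singular functions \cite{G,NS}, and we recall the argument. If $\zeta\perp\Delta V_0$, then $\zeta$ is harmonic and, by local regularity, it is smooth up to the boundary and vanishes there, away from the vertices. A M\"obius map turns a neighbourhood of a vertex into a sector of angle $(1+\theta)\pi$. The sine series of $\zeta$ in this sector has radial factors $r^{\pm l/(1+\theta)}$, $l\ge1$, and the only square integrable singular one is $r^{-1/(1+\theta)}$. This is the singularity of $\zeta_k$. After subtraction of a combination of the $\zeta_k$, the function $\zeta$ is bounded, hence zero.

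Conversely, $\zeta_k\perp\Delta V_0$ by Green's formula. If $v\in V$, then $\nabla v\in L^q$ for all $q<\infty$, and $v=O(r^\gamma)$ at the vertices for all $\gamma<1$. Cutting $v$ off at distance $r$ from the vertices therefore changes $\int\zeta_k\Delta v$ by $o(1)+O(r^{\gamma-1/(1+\theta)})$, which tends to zero for $\gamma$ close to $1$. This proves (\ref{orth}). The argument applies to any lens domain and gives the density statement.

We now let $\rho\to0$. On the boundary of the $i$-th hole, $G_i=L/2\pi+O(1)$ and $h_k-G_j=O(1)$. By the maximum principle,
$$
|h_k-G_j|\le\frac CL\sum_iG_i+C\rho L\quad\hbox{in }\Omega_\rho,
$$
so $h_k\to G_j$ in $L^2(D)$. Let $e_k$ be the restriction of $\frac L{2\pi}(p_k-1)$ to $\{|w_j\mp1|<\rho\}$. By (\ref{KT}), the remaining part has squared norm at most $C\rho^2L^2\int_\rho^{C/\rho}dr/r\to0$. In polar coordinates centred at $w=\pm1$, and since $\rho^{2\theta_j}\to1$,
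$$
\|e_k\|^2=(1+o(1))\frac{\rho^2L^2}{4\pi^2}\int_{-\pi/2}^{\pi/2}4\cos^2\varphi\,d\varphi\int_0^\rho r^{2\theta_j-1}dr=(1+o(1))\frac{\rho^2L^2}{4\pi\theta_j}\to\frac2{\beta_j}.
$$
The $e_k$ have disjoint supports, which shrink to points. Thus $\zeta_k\to G_j$ weakly, and the Gram matrix of the $\zeta_k$ tends to $\mathcal G^*\mathcal G+B^{-1}$. Here $\mathcal G:\mathbb R^{2N}\to L^2(D)$ is given by $\mathcal Gc=\sum_{k=(j,\pm)}c_kG_j$, and $B$ is diagonal with entries $\beta_j/2$.

By (A), $R_{\Omega_\rho}\to R_\omega$, and then $R_{\Omega_\rho}\zeta_k\to R_\omega G_j$ strongly. From (\ref{RPR}) and (\ref{orth}),
$$
S_{\Omega_\rho}\to R_\omega\left[I-\mathcal G(\mathcal G^*\mathcal G+B^{-1})^{-1}\mathcal G^*\right]R_\omega=R_\omega(I+\mathcal GB\mathcal G^*)^{-1}R_\omega,
$$
and $\mathcal GB\mathcal G^*=\sum\beta_jG_j\otimes G_j$.\quad$\Box$

\medskip
A corner can be exchanged for a short rough arc. The idea that a lacunary boundary forces $\nabla v$ to vanish is due to Filonov \cite{F}, and we follow its presentation in \cite{C}.

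\begin{proposition}\label{rough}
For every lens domain $\Omega$ there are open sets $\Omega_s\subset\Omega$ of class $\mathcal C^{1,1/2}$ with $S_{\Omega_s}\to S_\Omega$ and $|\Omega\setminus\Omega_s|\to0$ as $s\to0$.
\end{proposition}

\textbf{Proof.} The function $\Phi(t)=2+\sum_{k\ge1}2^{-3k/2}\sin(2^kt)$ is positive and of class $\mathcal C^{1,1/2}$. Put $d_t(h)=\Phi'(t+h)-\Phi'(t)$. Let $\chi$ be a Schwartz function such that $\int\chi(h)e^{i\xi h}dh$ is supported in $1/2<\xi<2$ and equals $1$ at $\xi=1$. Then $|\int d_t(h)2^k\chi(2^kh)dh|=2^{-k/2-1}$, so
$$
1\le C\int\frac{d_t(h)^2}{h^2}\,(2^kh)^2|\chi(2^kh)|\,dh\quad\forall k\ge1 .
$$
The sum $\sum_k(2^kh)^2|\chi(2^kh)|$ is bounded. Hence $d_t(h)/h$ is not square integrable near $h=0$, for any $t$.

Enlarge the holes within distance $s$ of the vertices, so as to cover the vertices and obtain a smooth subset of $\Omega$. Let $c_0(t)$ be an arc length parametrization of its boundary near a vertex, with inner normal $\nu(t)$. We replace $c_0$ by $c=c_0+\eta\Phi\nu$. Here $\eta\ge0$ is smooth and small, it is positive where $c_0\in\Omega$, and it vanishes at distance more than $2s$ from the vertices. This defines $\Omega_s$.

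Let $v\in V(\Omega_s)$. The trace $Y(t)=\nabla v(c(t))$ is in $H^{1/2}$, and $Y\cdot c'=0$. Therefore, for a.e. $t$ and $h$,
$$
(Y(t)-Y(t+h))\cdot c'(t+h)=Y(t)\cdot(c'(t+h)-c'(t))=\eta(t)\,Y(t)\cdot\nu(t)\,d_t(h)+O(h).
$$
For a.e. $t$, the left side divided by $h$ is square integrable near $h=0$. So $Y\cdot\nu=0$, and hence $Y=0$, a.e. on $\{\eta>0\}$. This arc contains the new part of the boundary, so extension by zero gives $V(\Omega_s)\subset V(\Omega)$.

Each element of $V_0(\Omega)$ lies in $V(\Omega_s)$ for small $s$. By the density statement of Proposition \ref{lens}, $P_{\Omega_s}f\to P_\Omega f$ for every $f$. As $R_\Omega$ is compact, $S_{\Omega_s}=R_\Omega P_{\Omega_s}R_\Omega\to S_\Omega$.\quad$\Box$

\begin{corollary}\label{real}
If $\omega\subset D$ is smooth and $0\le b\in L^\infty(D)$, there are $\Omega_n\subset\omega$ with $S_{\Omega_n}\to\Sigma(R_\omega,b)$ and $|\omega\setminus\Omega_n|\to0$. They can be taken to be lens domains, or of class $\mathcal C^{1,1/2}$.
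\end{corollary}

\textbf{Proof.} We have $R_\omega bR_\omega=\int_\omega b(x)\,G_x\otimes G_x\,dx$, where the Green function $G_x\in L^2$ is bounded and continuous with respect to its pole $x$. This integral is a norm limit of sums $\sum\beta_jG_j\otimes G_j$ with $\beta_j>0$. We apply Propositions \ref{lens} and \ref{rough}.\quad$\Box$

\begin{theorem}\label{closure}
The following families have the same closure $\mathcal S$:

(i) the $S_\Omega$, with $\Omega\subset D$ an arbitrary open set;

(ii) the $S_\Omega$, with $\Omega$ a lens domain;

(iii) the $S_\Omega$, with $\Omega\subset D$ of class $\mathcal C^{1,1/2}$;

(iv) the $S_{a,b}$, with $0\le a,b\in L^\infty(D)$.

\noindent
The $S_\Omega$ with $\Omega$ smooth, the $S_\Omega$ with $\Omega$ of class $\mathcal C^{1,\alpha}$ for a given $\alpha>1/2$, and the $S_{a,0}$ also have a common closure $\mathcal S_0$. An operator $S_{a,b}$ belongs to $\mathcal S_0$ if and only if $b=0$.
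\end{theorem}

\textbf{Proof.} By (A), (B) and (C), the families $\{R_\Omega\}$, $\{R_\omega;\ \omega\hbox{ smooth}\}$ and $\{R_a\}$ have the same closure $\{R_\mu\}$. Proposition \ref{springs} and (\ref{lip}) then place (i) in the closure of (iv). Corollary \ref{real} and (\ref{lip}) place (iv) in the closures of (ii) and of (iii). Remark \ref{smooth} gives the second assertion, with $\mathcal S_0=\{R_\mu^2\}$.

Suppose that $S_{a,b}=R_\mu^2$, and let $v\in\mathcal C_0^\infty(D)$. We compute $\sup_f\int(2fv-fSf)$ for both expressions of this operator $S$. The first gives $\|(-\Delta+a)v\|^2+\int bv^2$. For the second, finiteness means that $v=R_\mu z$ with $z$ in the closure of the range of $R_\mu$, and the value is $\|z\|^2$. In particular $\mathcal C_0^\infty(D)\subset L^2_\mu$, and $v\mu=(z+\Delta v)dx$. So $\mu=\tilde a\,dx$ with $\tilde a\in L^2_{loc}(D)$, and
$$
\|(-\Delta+\tilde a)v\|^2=\|(-\Delta+a)v\|^2+\int_Db|v|^2 .
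$$
This identity extends to complex $v$. We take $v=\varphi e^{ikx_1}$, with $\varphi\in\mathcal C_0^\infty(D)$ real, and compare the coefficients of $k^2$. We get $\int\tilde a\varphi^2=\int a\varphi^2$. Hence $\tilde a=a$, and then $b=0$.\quad$\Box$

\section{Shape optimization problems and their optimal values}

Fix $f\in L^2(D)$. Let $J_0,J_1$ be Carath\'eodory functions with $\sup_{|r|\le M}|J_i(\cdot,r)|\in L^1(D)$ for every $M$. We put
$$
\mathcal J(y,h)=\int_D\left[J_0(x,y)+hJ_1(x,y)\right]dx,\qquad j(\Omega)=\mathcal J(S_\Omega f,\chi_\Omega).
$$
This includes both costs treated in \cite{TM}, the integral over a fixed set and the integral over $\Omega$. We do not impose their optional constraint that $\Omega$ contain a given set. All the states below satisfy $|y|\le M$, with $M=C(D)\|f\|$. By dominated convergence, $\mathcal J$ is uniformly continuous on $\{|y|\le M,\ 0\le h\le1\}$ for the distance of $L^2(D)\times L^1(D)$.

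For $g\in\mathcal C(\overline D)$, let $y$ solve (\ref{system}) with $a=\frac1\epsilon(1-H^\epsilon(g))$, and put $j_\epsilon(g,b)=\mathcal J(y,H^\epsilon(g))$. We compare
$$
m^0_\epsilon=\inf_gj_\epsilon(g,0),\qquad m_\epsilon=\inf\left\{j_\epsilon(g,b);\ g\in\mathcal C(\overline D),\ 0\le b\le\epsilon^{-1/2}\right\}.
$$
The first is the optimal value of the approximating problem of \cite{TM}.

\begin{theorem}\label{values}
The infimum of $j$ has the same value $m$ over all open subsets of $D$, over those of class $\mathcal C$, over the Lipschitz ones and over those of class $\mathcal C^{1,1/2}$. It has the same value $m^0$ over the smooth ones and over those of class $\mathcal C^{1,\alpha}$, $\alpha>1/2$. As $\epsilon\to0$,
$$
m_\epsilon\to m,\qquad m_\epsilon^0\to m^0 .
$$
\end{theorem}

\textbf{Proof.} For smooth $\omega\Subset D$ and $0\le b\in L^\infty(D)$, write $j(\omega,b)=\mathcal J(\Sigma(R_\omega,b)f,\chi_\omega)$. By Proposition \ref{springs}, (A) and (\ref{lip}), every $j(\Omega)$ is a limit of numbers $j(\omega,b)$. By Corollary \ref{real}, every $j(\omega,b)$ is a limit of costs of sets of class $\mathcal C^{1,1/2}$. So the first four infima equal $m=\inf j(\omega,b)$. By Remark \ref{smooth} and (A), the other two equal $m^0=\inf j(\omega,0)$. From (C) we get $\limsup m_\epsilon\le m$ and $\limsup m^0_\epsilon\le m^0$.

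For the reverse inequalities, we associate to each admissible $(g,b)$ a smooth set $\omega\Subset D$ such that
\begin{equation}\label{goal}
j(\omega,b)\le j_\epsilon(g,b)+o(1),
\end{equation}
uniformly in $(g,b)$ as $\epsilon\to0$. Let $h=H^\epsilon(g)$, $a=(1-h)/\epsilon$, $y=S_{a,b}f$ and $t=\epsilon^{3/4}$. The function $w=R_a1$ is continuous in $D$, so $O=\{w>t\}$ is open. Testing its equation by $\min(w/t,1)$ gives $t\int_Oa\le|D|$, that is,
\begin{equation}\label{area}
\int_O(1-h)\,dx\le\epsilon^{1/4}|D| .
\end{equation}
The function $w-t\in H^1_0(O)$ is a subsolution in $O$, so $(R_a-R_{O,a})1\le t$ in $D$. The operator $R_a-R_{O,a}$ is symmetric and preserves positivity. Its norm is thus at most $t$ in $L^\infty$ and in $L^1$, and hence in $L^2$.

By (B), there is a smooth $\omega_1\Subset O$ with $\|R_{\omega_1}-R_{O,a}\|\le t$. We may also require $|O\setminus\omega_1|\le t$, since $R_{O,a}1>0$ in $O$ while $R_{\omega_1}1$ vanishes outside $\omega_1$. Let $N=\{x\in D\setminus O;\ J_1(x,y(x))<0\}$. By Vitali's theorem, there is a finite union $\omega_2$ of discs of radii at most $\sqrt t$, with disjoint closures contained in $D\setminus\overline{\omega}_1$, such that $\|\chi_{\omega_2}-\chi_N\|_{L^1}\le t$. Then $\|R_{\omega_2}\|\le t$, and $\omega=\omega_1\cup\omega_2$ satisfies $\|R_\omega-R_a\|\le3t$. Using (\ref{lip}), we obtain
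$$
\|\Sigma(R_\omega,b)f-y\|\le C\epsilon^{1/4},\qquad\|\chi_\omega-\chi_{O\cup N}\|_{L^1}\le2t .
$$
By the choice of $N$, $\mathcal J(y,\chi_{O\cup N})\le\mathcal J(y,\max(h,\chi_O))$. Now (\ref{area}) and the uniform continuity of $\mathcal J$ give (\ref{goal}).\quad$\Box$

\begin{remark}
The gradient algorithm of \cite{TM} extends to the pair $(g,b)$ without further unknown states. If $J_0,J_1$ are smooth in $y$, with derivatives bounded for bounded $y$, the adjoint system is
$$
-\Delta p+ap+bq=\partial_yJ_0+H^\epsilon(g)\partial_yJ_1,\qquad-\Delta q+aq=p,\qquad p,q\in H^1_0(D).
$$
Testing the linearization of (\ref{system}) by $(p,q)$ shows that the gradient of $j_\epsilon$ is $(H^\epsilon)'(g)[J_1+\frac1\epsilon(yp+zq)]$ with respect to $g$, and $-yq$ with respect to $b$. Theorem \ref{values} concerns global optimal values, and does not assert that a descent method reaches them.
\end{remark}

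\section{An example}

The inequality $m\le m^0$ can be strict, even for a uniform load and a quadratic cost. We take $D=]-1,1[\times]-1,1[$, as in the examples of \cite{TM}, and $f=1$. Let $\omega$ be the unit disc, $r=|x|$ and $c=1/\sqrt2$. We put
$$
y_0=R_\omega^21=\frac{(1-r^2)(3-r^2)}{64},\qquad y_1=R_\omega\left(-\log\max(r,c)\right).
$$
For $c\le r\le1$, a radial integration gives $y_1=\frac14[(r^2+c^2)\log r+1-r^2]$.

We place $N$ equally spaced lenses on the circle $r=c$, each with stiffness $2\pi\beta/N$. Let $\rho\to0$ and then $N\to\infty$. By Proposition \ref{lens}, the deflections converge to the radial function $y=y_0-\beta y(c)y_1$. As $\beta\to\infty$, this tends to
$$
y_d=y_0-\frac{y_0(c)}{y_1(c)}\,y_1=y_0-\frac5{32(1-\log2)}\,y_1 .
$$
Since $\log2>11/16$, the radial derivative at the edge is
$$
y_d'(1)=\frac5{256(1-\log2)}-\frac1{16}>0 .
$$
Thus $y_d<0$ in an annulus near $r=1$: the ring of holes acts as a fulcrum, and the plate rises against the load.

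Consider the cost $j(\Omega)=\frac12\int_D(S_\Omega1-y_d)^2dx$. The lens domains above show that $m=0$. On the other hand, the states $R_a^21$ of the method without foundation are all nonnegative. Therefore, for every $\epsilon>0$,
$$
m^0_\epsilon\ge\frac12\int_D(y_d^-)^2dx>0=m,
$$
and $m^0$ has the same lower bound. With the second control, $m_\epsilon\to0$ by Theorem \ref{values}.

\end{document}
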